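# On the Optimal Reduction Factor of the Multiplicative Penalty Function Method, and a Variant with a Square-Root Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method on multiplicative penalty functions for a linear program with $n$ variables, $m$ inequalities, a bounded feasible region with interior points, and optimal value zero. For the Iri–Imai function, a closed-form step multiplies the function value by at most an explicit algebraic number $\rho_*=0.6219\ldots$. For every $m\ge3$, no line search can guarantee a smaller factor. A second step rule has amortized factor $e^{-2}$, up to an explicit error term. We then construct one fixed convex multiplicative penalty function, in two more variables, on which undamped Newton steps from a prescribed lift of any interior point solve the problem in $O(\sqrt m\,L)$ iterations. With the Lee–Sidford barrier, the count becomes $O(\sqrt n\,L\log^{5/2}m)$. Here $L$ is the size of the data and the starting point, and arithmetic is exact.

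## 1. Introduction

The multiplicative penalty function method of Iri and Imai [1] solves a linear program by applying Newton's method to a single convex function $F$. Imai [2] showed that a step chosen without line search multiplies $F$ by at most $1-\frac1{16m(m+2)^2}$, which gives $O(m^4L)$ iterations. Iri [3] gave another proof of polynomiality. The best bound we know for the method is $O(mL)$, due to Sturm and Zhang [4]. They also obtained $O(\sqrt mL)$ for a modification whose progress is measured by a primal-dual potential. Tütüncü [5] studied a primal-dual variant with modified Newton directions. For Karmarkar's algorithm, the exact worst-case decrease in one step was found by Anstreicher [6] and McDiarmid [7]. To our knowledge, the corresponding constant for the Iri–Imai method was not known.

This paper improves the theorem of [2], and the later bounds, in three ways.

1. **The optimal factor.** The best factor that one iteration can guarantee is $\rho_*=0.6219\ldots$, for every $m\ge3$. A closed-form step attains it (Theorem 3.1).
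2. **A better amortized factor.** The one-step worst case cannot be sustained against a second closed-form step. From the analytic center, this step reduces the objective by a factor $\varepsilon\le1/m$ in $(\frac m2+O(m^{2/3}))\ln\frac1\varepsilon$ iterations. The optimal one-step factor yields only about $2.1\,m\ln\frac1\varepsilon$ (Theorem 3.2, Corollary 3.1).
3. **A square-root bound for Newton's method itself.** From any $\nu$-self-concordant barrier and any interior point, we build a fixed convex multiplicative penalty function. On it, Newton's method with unit steps needs $O(\sqrt\nu L)$ iterations from a prescribed start (Theorem 3.3, Corollary 3.2). There is no line search, parameter update, dual variable or separate centering phase.

The first two results concern the unchanged function and direction. They improve the factor, but the order of the iteration bound remains $O(mL)$. The third changes the function. It lowers the bound for Newton's method on a fixed multiplicative penalty function from $O(mL)$ to $O(\sqrt mL)$. With the barrier of Lee and Sidford [8], it also improves on the modified method of [4] when $m\gg n\log^5m$. It matches, and does not improve, what path following achieves with the same barriers [8, 9, 10].

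The coordinates used for the first two results are the projective ones of Bayer and Lagarias [11]. The third result uses Renegar's idea of a heavily weighted objective constraint [9], together with the theory of self-concordance [10]. Its new ingredient is a quadratic factor that makes the Newton iteration regulate its own speed.

## 2. Preliminaries

Consider the problem
$$\min\ c^{\mathrm T}x\quad\text{s.t. } Ax\ge b,$$
where $A\in\mathbf R^{m\times n}$ has nonzero rows $a_i^{\mathrm T}$ and $c\ne0$. As in [2], we assume:

1) The feasible region $X$ is bounded.
2) $\operatorname{Int}X$ is not empty.
3) The optimal value is zero.

Put $s_i(x)=a_i^{\mathrm T}x-b_i$. On $\operatorname{Int}X$ define
$$F(x)=\frac{(c^{\mathrm T}x)^{m+1}}{\prod_{i=1}^m s_i(x)},\qquad \eta=\frac{\nabla F}{F},\qquad H=\frac{\nabla^2F}{F}.$$
The Newton direction $\tilde\xi$ solves $H\tilde\xi=-\eta$. Fix an optimal solution $x^*$, and put $z_i=s_i(x^*)/s_i(x)$ and $Z=Z(x)=\sum_iz_i$.

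To a direction $\xi$ at $x$ we attach
$$w_0=-\frac{c^{\mathrm T}\xi}{c^{\mathrm T}x},\qquad w_i=\frac{a_i^{\mathrm T}\xi}{s_i(x)}+w_0\quad(1\le i\le m).$$
We write $w=(w_1,\dots,w_m)$, $\sigma=\sum_{i=1}^m w_i$ and $R=\|w\|_2$. We also write $y_+=\max(y,0)$ and $\psi(y)=y-\ln(1+y)$.

We use the following facts from [10, Sections 4.1–4.2]. Let $\Phi$ be standard self-concordant with positive definite Hessian, with local norm $\|\cdot\|_p$ and dual norm $\|\cdot\|_p^*$.

**(S1)** If $N=\|d\|_p<1$, then $p+d$ is in the domain, and
$$(1-N)^2\nabla^2\Phi(p)\preceq\nabla^2\Phi(p+d)\preceq(1-N)^{-2}\nabla^2\Phi(p).$$
By integration, $\|\nabla\Phi(p+d)-\nabla\Phi(p)-\nabla^2\Phi(p)d\|_p^*\le N^2/(1-N)$. For $N\le\frac12$, also $\Phi(p+d)=\Phi(p)+\nabla\Phi(p)^{\mathrm T}d+O(N^2)$.

**(S2)** If the Newton decrement $\ell=\|\nabla\Phi(p)\|_p^*$ is less than $1$, then $\Phi$ has a minimizer $\bar p$, and $\|\bar p-p\|_p\le\ell/(1-\ell)$.

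**(S3)** If $\Phi$ is a $\nu$-self-concordant barrier, then $\|\nabla\Phi(p)\|_p^*\le\sqrt\nu$ and $e^{-\Phi/\nu}$ is concave. Moreover, $\nabla\Phi(p)^{\mathrm T}(p'-p)\le\nu$ for all $p'$ in the closure of the domain.

Barrier parameters add under sums. For $\nu\ge1$ and an affine function $r$, the term $-\nu\ln r$ has parameter $\nu$.

## 3. Main Propositions

**Claim 3.1.** At each $x\in\operatorname{Int}X$ there is $\lambda>0$ with $\sum_i\lambda_i=1$ such that, for every $\xi$,
$$w_0=\lambda^{\mathrm T}w,\qquad\eta^{\mathrm T}\xi=-(w_0+\sigma),\qquad\xi^{\mathrm T}H\xi=\sigma^2+R^2.$$
The interior points of $X$ on the line $x+\mathbf R\xi$ are the points
$$x(t)=x+\frac{t}{1+tw_0}\,\xi\qquad\text{with } 1+tw_i>0\text{ for }0\le i\le m.$$
They satisfy $F(x)/F(x(t))=\prod_{i=0}^m(1+tw_i)$. □

From now on $w_0,w,\sigma,R$ and $x(t)$ refer to the Newton direction.

**Lemma 3.1.** Put $h=w_0+\sigma$ and $S=w_0^2+R^2$. Then
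$$h=\sigma^2+R^2>0,\qquad S=h(1-\sigma+w_0),$$
$$\lambda^{\mathrm T}z=1,\qquad w^{\mathrm T}z=1+(1-\sigma)Z.$$
Moreover, $w_j\ge1-\sigma+\lambda_j$ for some $j\ge1$. □

**Lemma 3.2.** Put $\alpha=(1-\sigma)_+$ and $\omega=(w_0)_+$. Then $\alpha+\omega>0$, and $\chi=\sqrt{S-\alpha^2-2\omega^2}$ is real. If $t>0$ and $t\chi<1$, then $x(t)\in\operatorname{Int}X$ and
$$\sum_{i=0}^m\psi(tw_i)\le\psi(t\alpha)+2\psi(t\omega)+\psi(-t\chi).\qquad\square$$

Let $(u,v)=(0.9686\ldots,\,0.1435\ldots)$ be the unique solution with $u>\frac12$ of
$$u^2+3v^2=1,\qquad u+v=8uv,\tag{1}$$
and define
$$\rho_*=\tfrac12\,u\,(2-u-3v)(2-u+3v)^2=0.6219\ldots.$$

**Theorem 3.1.**

(a) At every $x\in\operatorname{Int}X$, the step $t=2/(\alpha+\omega+2\chi)$ gives $x(t)\in\operatorname{Int}X$ and
$$\frac{F(x(t))}{F(x)}\le\rho_*.$$

(b) Let $m\ge3$ and $\rho<\rho_*$. There is a problem satisfying 1)–3), with $n=2$ and $m$ constraints, and an interior point $x$, such that $F>\rho F(x)$ at every interior point of the Newton line through $x$. □

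**Theorem 3.2.** From any $x^0\in\operatorname{Int}X$, iterate with the step $t=2/(1+4R)$. The iterates $x^k$ stay in $\operatorname{Int}X$, and
$$\ln\frac{F(x^0)}{F(x^k)}\ge2k-28\,k^{2/3}\Lambda_k^{1/3},\qquad\text{where}\quad\Lambda_k=\ln Z(x^0)+2\ln\frac{c^{\mathrm T}x^0}{c^{\mathrm T}x^k}\ge0.\qquad\square$$

**Corollary 3.1.** Let $x^0$ be the analytic center of $X$ and let $0<\varepsilon\le1/m$. Then $c^{\mathrm T}x^k\le\varepsilon\,c^{\mathrm T}x^0$ after $\lceil2.11(m+1)\ln\frac1\varepsilon\rceil$ steps of Theorem 3.1, and after $(\frac m2+O(m^{2/3}))\ln\frac1\varepsilon$ steps of Theorem 3.2. □

We now define the new function. Let $\varphi$ be a $\nu$-self-concordant barrier for $X$, with $\nu\ge1$. Take any $x^0\in\operatorname{Int}X$ and any number
$$M\ge1+\max_i\frac{s_i(x^*)}{s_i(x^0)}.$$
Put $q=C\sqrt\nu$, where $C>12$ is a constant, and
$$g(x)=1-\frac{\nabla\varphi(x^0)^{\mathrm T}(x-x^0)}{\nu},\qquad r_1=\gamma-\frac{c^{\mathrm T}x}{q^2\,c^{\mathrm T}x^0},\qquad r_2=1-\gamma-\frac{g(x)}{4M}.$$
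Let $\Omega=\{(x,\gamma,y)\mid x\in\operatorname{Int}X,\ r_1>0,\ r_2>0,\ y>\gamma^2\}$. By (S3), $g\ge0$ on $X$, so $0<\gamma<1$ on $\Omega$. Define
$$\hat F(x,\gamma,y)=\left[\frac{y^{2q}\,e^{\varphi(x)/\nu}}{(1-\gamma)^q\,(y-\gamma^2)\,r_1\,r_2}\right]^{1/8}.$$
For the logarithmic barrier, $\nu=m$ and $e^{\varphi/\nu}=\prod_is_i^{-1/m}$. The exponent of the numerator is then of order $\sqrt m$, in place of the exponent $m+1$ in $F$.

**Lemma 3.3.** The Hessian of $\hat F$ is positive definite on the convex set $\Omega$. Along any sequence on which $\hat F\to0$, we have $c^{\mathrm T}x\to0$. □

Put
$$G(\gamma)=\frac{4q}{\gamma}+\frac q{1-\gamma},\qquad\gamma_0=1-\frac1{2M},\qquad y_0=\gamma_0^2+\frac4{G(\gamma_0)^2}.$$

**Theorem 3.3.** Let $C$ be a sufficiently large absolute constant. Starting from $p^0=(x^0,\gamma_0,y_0)$, define $p^k=(x^k,\gamma_k,y_k)$ by
$$p^{k+1}=p^k-\nabla^2\hat F(p^k)^{-1}\nabla\hat F(p^k).$$
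Then, for every $k\ge0$, we have $p^k\in\Omega$ and
$$\frac{\hat F(p^{k+1})}{\hat F(p^k)}\le e^{-1/8},\qquad\frac{c^{\mathrm T}x^k}{c^{\mathrm T}x^0}\le2Mq^2\,e^{-k/(3q)}.\qquad\square$$

**Corollary 3.2.** Let $A,b,c,x^0$ be rational, of total size $L$, and take $M=2^{O(L)}$. With exact arithmetic and exact derivatives, the iteration of Theorem 3.3 solves the problem, up to the usual final rounding, in

- $O(\sqrt m\,L)$ steps with the logarithmic barrier;
- $O(\sqrt n\,L\log^{5/2}m)$ steps with the Lee–Sidford barrier.

Each step solves one linear system of order $n+2$. □

## 4. Proofs

**Proof of Claim 3.1:** Since $X$ is bounded, $A\xi\ge0$ implies $\xi=0$. By Stiemke's theorem, $A^{\mathrm T}y=0$ for some $y>0$. Take $\lambda_i$ proportional to $y_is_i(x)$. Then $\sum_i\lambda_i(w_i-w_0)=0$. Differentiating $\ln F$ gives
$$\eta^{\mathrm T}\xi=-(m+1)w_0-\sum_{i=1}^m(w_i-w_0),$$
$$\xi^{\mathrm T}H\xi=(\eta^{\mathrm T}\xi)^2-(m+1)w_0^2+\sum_{i=1}^m(w_i-w_0)^2.$$
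These simplify to the stated expressions. In particular $H$ is positive definite, because $w=0$ forces $w_0=0$ and $A\xi=0$.

An interior point $x+\tau\xi$ has positive objective value, so $1-\tau w_0>0$. It therefore equals $x(t)$ with $t=\tau/(1-\tau w_0)$, and $1+tw_0>0$. The remaining assertions follow from
$$\frac{c^{\mathrm T}x(t)}{c^{\mathrm T}x}=\frac1{1+tw_0},\qquad\frac{s_i(x(t))}{s_i(x)}=\frac{1+tw_i}{1+tw_0}.\qquad\square\tag{2}$$

**Proof of Lemma 3.1:** By Claim 3.1, the Newton equation says that
$$w^{\mathrm T}w'=w_0'+(1-\sigma)\sigma'\tag{3}$$
for the quantities $w_0',w',\sigma'$ attached to an arbitrary direction.

The direction $x^*-x$ has $w_0'=1$ and $w'=z$. This gives both identities for $z$. It also gives $\eta^{\mathrm T}(x^*-x)=-1-Z$, so $\tilde\xi\ne0$. The direction $\tilde\xi$ gives $h=\sigma^2+R^2>0$. Hence
$$h(1-\sigma+w_0)=h+w_0^2-\sigma^2=S.$$
Finally, $\sum_iz_i\bigl(w_i-\lambda_i-(1-\sigma)\bigr)=0$, where $z\ge0$ and $z\ne0$. So the required $j$ exists. □

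The next claim supplies the inequality on which the optimal constant depends.

**Claim 4.1.** Let $p_1\ge p_2$ be the two largest of $(w_1)_+,\dots,(w_m)_+$. Then
$$p_1\ge\max(\alpha,\omega),\qquad p_1^2+p_2^2\ge\alpha^2+\omega^2.$$

**Proof:** The first inequality follows from $w_j\ge1-\sigma$ and $w_0=\lambda^{\mathrm T}w$. It implies the second unless $\alpha,\omega>0$, which we now assume.

Put $p=w_j$, $p'=\max_{i\ge1,\,i\ne j}(w_i)_+$ and $d=p-\lambda_j\ge\alpha$. Then
$$\omega\le\lambda_jp+(1-\lambda_j)p',\qquad p^2+p'^2\le R^2=\omega+\alpha(1-\alpha).$$
Combining these gives
$$pd\le(1-\lambda_j)p'-p'^2+\alpha(1-\alpha)\le\tfrac14(1-\lambda_j)^2+\frac d{1+d}.$$
If $p>1$, then $1-\lambda_j\le\min(d,1)$. The right side is then at most $\frac{d^2}{1+d}+\frac d{1+d}=d<pd$, a contradiction. Thus $p\le1$.

By convexity of the square, and since $\lambda_j\le p-\alpha$,
$$\omega^2\le\lambda_jp^2+p'^2\le\lambda_jp+p'^2\le(p-\alpha)(p+\alpha)+p'^2.\qquad\square$$

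**Proof of Lemma 3.2:** By Lemma 3.1, $\alpha+\omega\ge1-\sigma+w_0=S/h>0$. By Claim 4.1, the squares of the positive numbers among $w_0,\dots,w_m$ sum to at least $\alpha^2+2\omega^2$. So $\chi$ is real, and the squares of the negative ones sum to at most $\chi^2$. In particular, $t\chi<1$ implies $1+tw_i>0$ for all $i$.

The function $J(y)=t^2y/2-\psi(t\sqrt y)$ vanishes at $0$ and has derivative $\frac{t^2}2\bigl(1-\frac1{1+t\sqrt y}\bigr)$. It is therefore nonnegative, nondecreasing and convex on $y\ge0$. Claim 4.1 says that $(p_1^2,p_2^2)$ weakly majorizes $(\alpha^2,\omega^2)$. Including the index $0$, we get
$$\sum_{w_i>0}\Bigl(\psi(tw_i)-\tfrac12t^2w_i^2\Bigr)\le-J(\alpha^2)-2J(\omega^2).$$
For the negative entries, the power series of $\psi$ gives
$$\sum_{w_i<0}\Bigl(\psi(tw_i)-\tfrac12t^2w_i^2\Bigr)=\sum_{l\ge3}\frac{t^l}l\sum_{w_i<0}|w_i|^l\le\psi(-t\chi)-\tfrac12t^2\chi^2.$$
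Add the two inequalities and use $S=\alpha^2+2\omega^2+\chi^2$. □

**Lemma 4.1.** For $0<T\le2$ and $0\le\theta\le1$, put
$$K_1=1+T\theta,\qquad K_2=1+T(1-\theta),\qquad P=\theta(1-\theta),\qquad\beta=\frac1T-\frac12,$$
and
$$D(T,\theta)=\frac1T-\frac T4-3TP+\ln\frac{TK_1K_2^2}{2}.$$
The minimum of $D$ is $\ln(1/\rho_*)$. It is attained at an interior point, where
$$\frac\theta{K_1}+\frac{2(1-\theta)}{K_2}=3P+\beta^2,\qquad3P=\beta(1+\beta).\tag{4}$$

**Proof:** As $T\to0$, $D\to\infty$ uniformly in $\theta$, so the minimum is attained. The derivative
$$\partial_\theta D=T\Bigl(6\theta-3+\frac1{K_1}-\frac2{K_2}\Bigr)$$
is negative at $\theta=0$ and positive at $\theta=1$.

On the edge $T=2$ we have $\partial_\theta^2D=12-4/K_1^2-8/K_2^2\ge3$. At $(2,0.6)$, we have $D>0.524$ and $|\partial_\theta D|<0.12$. So $D>0.524-0.12^2/6>0.52$ on this edge. On the other hand, $D(1,\frac23)=\frac1{12}+\ln\frac{40}{27}<0.48$. Hence every minimizer is interior.

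The equation $\partial_TD=0$ is the first equation of (4). Together with $\partial_\theta D=0$, it gives
$$\frac1{K_1}=3(1-\theta)^2+\beta^2,\qquad\frac2{K_2}=3\theta^2+\beta^2.\tag{5}$$
Multiply these by $K_1$ and $K_2$ respectively, and add. The result is $3P(2-T)=\beta^2(2+T)$. Since $2-T=2T\beta>0$ and $2+T=2T(1+\beta)$, this is the second equation of (4).

Put $u=1/T$ and $v=\theta-\frac12$. The second equation of (4) becomes $u^2+3v^2=1$, and (5) becomes
$$1/K_1=2-u-3v,\qquad2/K_2=2-u+3v.$$
Substituting $K_1=(u+v+\frac12)/u$ into the first of these gives $u+v=8uv$.

System (1) has only one solution with $u>\frac12$. Indeed, $v=u/(8u-1)$, and $u^2+3u^2/(8u-1)^2$ has positive derivative $2u-6u/(8u-1)^3$ there.

Finally, $\frac1T-\frac T4=T\beta(1+\beta)=3TP$ at the minimizer. So $e^{-D}=2u/(K_1K_2^2)=\rho_*$. □

**Proof of Theorem 3.1:** (a) Since $t\chi<1$, Lemma 3.2 applies. Put
$$\theta=\frac\alpha{\alpha+\omega},\qquad\beta=\frac\chi{\alpha+\omega},\qquad T=t(\alpha+\omega)=\frac2{1+2\beta}.$$
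Then $\beta=\frac1T-\frac12$ and $1-T\beta=T/2$. Using $h\ge S/(\alpha+\omega)$, we obtain
$$\begin{aligned}\ln\frac{F(x)}{F(x(t))}&=th-\sum_{i=0}^m\psi(tw_i)\\&\ge T\bigl(\theta^2+2(1-\theta)^2+\beta^2\bigr)-\psi(T\theta)-2\psi(T(1-\theta))-\psi(-T\beta)\\&=T(\beta^2+\beta-3P)+\ln\bigl(K_1K_2^2(1-T\beta)\bigr)\\&=D(T,\theta).\end{aligned}$$
Lemma 4.1 completes the proof of (a).

(b) Let $T,\theta,\beta$ take their values at the minimizer in Lemma 4.1. In $\mathbf R^m$, let $\mathbf 1$ be the all-ones vector, let $e_i$ be the unit vectors, and put
$$\bar w=(\theta,1-\theta,-\beta,0,\dots,0),\qquad W=\operatorname{span}(e_1,\bar w).$$
The subspace $W$ contains no strictly positive vector. For $\lambda>0$ with $\sum_i\lambda_i=1$, consider the polygon
$$X_\lambda=\{s\in\mathbf R\mathbf 1\oplus W\mid s\ge0,\ \lambda^{\mathrm T}s=1\}.$$
Its slacks are the coordinates $s_i$. As objective take the coefficient of $\mathbf 1$. This coefficient is nonnegative on $X_\lambda$, since otherwise $W$ would contain a strictly positive vector. It vanishes at $e_1/\lambda_1$. In affine coordinates centered at that point, we have a problem satisfying 1)–3) with $n=2$.

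At the interior point $s=\mathbf 1$, the map $\xi\mapsto w$ is a bijection onto $W$, and $w_0=\lambda^{\mathrm T}w$. By (3), the Newton direction corresponds to the unique $w\in W$ with
$$w^{\mathrm T}w'+(\mathbf 1^{\mathrm T}w)(\mathbf 1^{\mathrm T}w')=(\lambda+\mathbf 1)^{\mathrm T}w'\qquad\text{for all }w'\in W.$$
This solution is defined and continuous for all $\lambda\in\mathbf R^m$.

At $\lambda=e_2$, the solution is $w=\bar w/(1-\beta+\theta)$. The equation for $w'=e_1$ is immediate. The equation for $w'=\bar w$ reduces to $3P=\beta(1+\beta)$.

Thus, at $\lambda=e_2$ and with $\tau=t/(1-\beta+\theta)$,
$$\sum_{i=0}^m\ln(1+tw_i)=\ln(1+\tau\theta)+2\ln(1+\tau(1-\theta))+\ln(1-\tau\beta).$$
This function of $\tau$ is strictly concave. By (4), its derivative at $\tau=T$ is $3P+\beta^2-\beta(1+2\beta)=0$. Its maximum is therefore $\ln(TK_1K_2^2/2)=\ln(1/\rho_*)$.

As $\lambda\to e_2$, the corresponding concave functions converge uniformly near this strict maximum, so their suprema converge to $\ln(1/\rho_*)$. By Claim 3.1, any positive $\lambda$ in the simplex close enough to $e_2$ proves (b). □

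Theorem 3.2 rests on a second decreasing quantity, whose range does not carry the factor $m$.

**Lemma 4.2.** The step $t=2/(1+4R)$ decreases $\Psi(x)=\ln\bigl((c^{\mathrm T}x)^2Z(x)\bigr)$ by at least $R^3/8$.

**Proof:** Since $|w_0|\le R$, we have $|tw_i|\le\frac12$ for $0\le i\le m$. So the step is feasible. Put $\pi_i=z_i/Z$ and $\mu=\sum_i\pi_iw_i$. By Lemma 3.1,
$$\mu=1-\sigma+\frac1Z,\qquad w_0+\mu=R^2+(1-\sigma)^2+\frac1Z.$$
As $1-\sigma\le\mu\le R$, we also have $\mu^2\le(1-\sigma)^2+2R/Z$.

Let $w_{\max}$ and $w_{\min}$ be a largest and a smallest entry of $w$, taken at distinct indices. From $\sum_i\pi_i(w_{\max}-w_i)(w_i-w_{\min})\ge0$ we get
$$2\sum_i\pi_iw_i^2\le2\mu(w_{\max}+w_{\min})-2w_{\max}w_{\min}\le\mu^2+R^2.$$
Now use $\frac1{1+y}=1-y+\frac{y^2}{1+y}$ and $\frac t{1-tR}=\frac2{1+2R}$. This gives
$$\begin{aligned}1+tw_0-\sum_i\frac{\pi_i}{1+tw_i}&\ge t\left[R^2+(1-\sigma)^2+\frac1Z-\frac{R^2+(1-\sigma)^2+2R/Z}{1+2R}\right]\\&\ge\frac{4R^3}{(1+4R)(1+2R)}.\end{aligned}$$
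Since $R^2=w_0+\sigma(1-\sigma)\le R+\frac14$, we have $R\le\frac54$. The last expression is therefore at least $4R^3/21$. By (2) and $1+tw_0\le\frac32$,
$$e^{\Psi(x(t))-\Psi(x)}=\frac1{1+tw_0}\sum_i\frac{\pi_i}{1+tw_i}\le1-\frac{8R^3}{63}\le e^{-R^3/8}.\qquad\square$$

**Proof of Theorem 3.2:** Let $R_l$ be the value of $R$ at $x^l$. Since $Z\ge\lambda^{\mathrm T}z=1$, Lemma 4.2 gives $\sum_{l<k}R_l^3\le8\Lambda_k$. By Hölder's inequality, $\sum_{l<k}R_l\le2k^{2/3}\Lambda_k^{1/3}$.

In each step, $1-\sigma\le R$ gives $h\ge2\sigma-1\ge1-2R$. Also $S\le2R^2$, and $\psi(y)\le y^2$ for $|y|\le\frac12$. Hence
$$\ln\frac{F(x)}{F(x(t))}\ge t(1-2R)-2t^2R^2\ge2-14R.$$
Summing over the steps proves the theorem. □

**Proof of Corollary 3.1:** The analytic center maximizes $\prod_is_i$. Thus
$$\ln\frac{F(x^0)}{F(x^k)}\le(m+1)\ln\frac{c^{\mathrm T}x^0}{c^{\mathrm T}x^k}.$$
The first bound follows from $\ln(1/\rho_*)>1/2.11$.

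At the center, $\sum_ia_i/s_i=0$, so $Z(x^0)=m$. Suppose $c^{\mathrm T}x^k>\varepsilon c^{\mathrm T}x^0$. Then $\Lambda_k\le3\ln\frac1\varepsilon$. By Theorem 3.2, $k'=k/\ln\frac1\varepsilon$ satisfies $2k'-41k'^{2/3}\le m+1$. Hence $k'\le\frac m2+O(m^{2/3})$. □

**Proof of Lemma 3.3:** The convexity argument is the one used for $F$ in [1], with general exponents. We have $\hat F=y^{E_0}/\prod_jU_j^{E_j}$, where the $U_j$ are the positive concave functions
$$1-\gamma,\quad y-\gamma^2,\quad r_1,\quad r_2,\quad e^{-\varphi/\nu}.$$
Here $E_0=q/4$ and $E:=\sum_{j\ge1}E_j=(q+4)/8$. Since $q>12$, we have $E_0>1+E$.

Fix a direction. Let $\zeta_0$ and $\zeta_j$ be the logarithmic derivatives of $y$ and $U_j$ along it, and put $\bar\zeta=\sum_{j\ge1}E_j\zeta_j/E$. The second derivative of $\hat F$, divided by $\hat F$, is
$$\Bigl[(E_0\zeta_0-E\bar\zeta)^2-E_0\zeta_0^2+E\bar\zeta^2\Bigr]+\sum_{j\ge1}E_j(\zeta_j-\bar\zeta)^2-\sum_{j\ge1}E_j\frac{U_j''}{U_j}.$$
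The bracket is a positive definite form in $(\zeta_0,\bar\zeta)$, with determinant $E_0E(E_0-1-E)$. The other two terms are nonnegative.

If the total vanishes, then all $\zeta_j$ and all $U_j''$ vanish. So the direction has no $y$ or $\gamma$ component, and $\varphi'=\varphi''=0$ along it. Since $X$ is bounded, $\nabla^2\varphi$ is positive definite, and the direction is zero.

For the last assertion, note that $\hat F^8\ge y^{2q-1}e^{\varphi/\nu}$, that $\varphi$ is bounded below, and that $c^{\mathrm T}x<q^2\sqrt y\,c^{\mathrm T}x^0$. □

For Theorem 3.3 we need more notation. Put $\kappa=1/C$, so that $1/q\le\kappa$. All constants implied by $O(\cdot)$ below are absolute, and $\kappa$ is taken sufficiently small. Define
$$\Phi(x,\gamma)=\varphi(x)-\nu\ln r_1-\nu\ln r_2,\qquad\delta=y-\gamma^2,\qquad Q=\tfrac14G(\gamma)^2\delta.$$
Then $\Phi$ is a $3\nu$-self-concordant barrier, and
$$f:=8\ln\hat F=2q\ln y-q\ln(1-\gamma)-\ln\delta+\Phi/\nu.$$
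Norms are local norms of $\Phi$. Let $\ell$ be the Newton decrement of $\Phi(\cdot,\gamma)$ at $x$. Call a point of $\Omega$ *regular* if
$$\gamma\le\gamma_0,\qquad\ell\le\sqrt\kappa,\qquad1\le Q\le2.$$

**Claim 4.2.** The point $p^0$ is regular. At every regular point, $\sqrt{\Phi_{\gamma\gamma}}\le7\kappa G$.

**Proof:** At $p^0$ we have $Q=1$, $r_1\ge\frac12$ and $r_2=1/(4M)$. The $x$-gradients of $\varphi$ and $-\nu\ln r_2$ cancel there, so
$$\Phi_x=\frac{\nu\,c}{q^2r_1\,c^{\mathrm T}x^0}.$$
By (S1), the unit ellipsoid of $\varphi$ at $x^0$ lies in $X$, where $c^{\mathrm T}x\ge0$. So the dual norm of $c$ is at most $c^{\mathrm T}x^0$, and $\ell\le2\kappa^2\le\sqrt\kappa$.

By the choice of $M$, the point $x^0-(x^*-x^0)/(M-1)$ lies in $X$. Thus (S3) gives $g(x^*)\le M$. Given $0<\gamma\le\gamma_0$, let $x'=x^*$ if $\gamma\le\frac12$, and $x'=x^0$ otherwise. In both cases,
$$r_1(x',\gamma)\ge\gamma/2,\qquad r_2(x',\gamma)\ge(1-\gamma)/2.$$

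Now let $(x,\gamma,y)$ be regular, and let $\bar x$ minimize $\Phi(\cdot,\gamma)$. Stationarity and (S3) give
$$\frac{r_1(x',\gamma)}{r_1(\bar x,\gamma)}+\frac{r_2(x',\gamma)}{r_2(\bar x,\gamma)}=2+\frac{\nabla\varphi(\bar x)^{\mathrm T}(x'-\bar x)}\nu\le3.$$
By (S2) with $\ell\le\frac1{10}$, we have $r_j(\bar x,\gamma)\le\frac{10}9r_j(x,\gamma)$. Hence $r_1\ge\gamma/7$ and $r_2\ge(1-\gamma)/7$ at $x$. Therefore
$$\sqrt{\Phi_{\gamma\gamma}}=\sqrt{\nu(r_1^{-2}+r_2^{-2})}\le7\sqrt\nu\,G/q=7\kappa G.\qquad\square$$

**Lemma 4.3.** At a regular point, the system $\nabla^2f\,d=-\nabla f$ has a unique solution $d=(d_x,d_\gamma,d_y)$. With $Y=(d_y-2\gamma d_\gamma)/\delta$ and $\Gamma=Gd_\gamma$, it satisfies
$$Y=1+O(\kappa),\qquad\Gamma=-2Q+O(\kappa),\qquad\|(d_x,d_\gamma)\|\le\sqrt\kappa+O(\kappa),$$
$$\frac{2qd_y}y+\frac{qd_\gamma}{1-\gamma}=-2Q+O(\kappa),\qquad\frac{\nabla\Phi^{\mathrm T}(d_x,d_\gamma)}\nu=O(\kappa).$$
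Moreover, $d_y/y$, $d_\gamma/\gamma$ and $d_\gamma/(1-\gamma)$ are $O(1/q)$.

**Proof:** The $x$-equations are $\Phi_{xx}d_x+\Phi_{x\gamma}d_\gamma=-\Phi_x$. Equivalently, $(d_x,d_\gamma)=\zeta+d_\gamma\tau$, where
$$\zeta=(-\Phi_{xx}^{-1}\Phi_x,\,0),\qquad\tau=(-\Phi_{xx}^{-1}\Phi_{x\gamma},\,1).$$
These two vectors are orthogonal in the local inner product. By Claim 4.2 and (S3),
$$\|\zeta\|=\ell,\qquad\nabla\Phi^{\mathrm T}\zeta=-\ell^2,\qquad\|\tau\|\le7\kappa G,\qquad|\nabla\Phi^{\mathrm T}\tau|\le7\sqrt{3\nu}\,\kappa G.\tag{6}$$
The equations for $y$ and $\gamma$ are then
$$\frac{1-Y}\delta=\frac{2q}y\Bigl(1-\frac{d_y}y\Bigr),\tag{7}$$
$$\frac q{1-\gamma}+\frac{qd_\gamma}{(1-\gamma)^2}+\frac{2\gamma(1-Y)}\delta+\frac{2d_\gamma}\delta+\frac{\nabla\Phi^{\mathrm T}\tau+\|\tau\|^2d_\gamma}\nu=0.\tag{8}$$

We have $1/G\le\gamma/(4q)$, $1/G\le(1-\gamma)/q$ and $\delta\le8/G^2$. Consequently
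$$\frac{d_y}y=\frac\delta yY+\frac{2\gamma}{yG}\Gamma,\qquad\frac\delta y\le\frac1{2q^2},\qquad\frac{2\gamma}{yG}\le\frac1{2q}.\tag{9}$$
Since $4q\gamma/y=(4q/\gamma)(1-\delta/y)$, we also have
$$\frac{4q\gamma}y+\frac q{1-\gamma}=G\,(1+O(\kappa)).\tag{10}$$

Multiply (7) by $\delta$. Separately, substitute (7) into (8) and divide by $G$. By (6), (9) and (10), the two equations become
$$(1+O(\kappa))\,Y+O(\kappa)\,\Gamma=1+O(\kappa),$$
$$O(\kappa)\,Y+\Bigl(\frac1{2Q}+O(\kappa)\Bigr)\Gamma=-1+O(\kappa).$$
The coefficients do not depend on the unknowns, and $1\le Q\le2$. So the system is nonsingular, with $Y=1+O(\kappa)$ and $\Gamma=-2Q+O(\kappa)$. The other estimates follow by substituting these values into (6), (9) and (10), using $\ell^2\le\kappa$. □

**Proof of Theorem 3.3:** We show that one Newton step takes a regular point to a regular point. Primes denote values after the step.

*The step.* Lemma 4.3 gives $\nabla f^{\mathrm T}d=-(2Q+1)+O(\kappa)$. We have
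$$\frac{\nabla\hat F}{\hat F}=\frac{\nabla f}8,\qquad\frac{\nabla^2\hat F}{\hat F}=\frac{\nabla^2f}8+\frac{\nabla f\,\nabla f^{\mathrm T}}{64}.$$
So the unit Newton step for $\hat F$ is $td$, where
$$t=\frac1{1-\nabla f^{\mathrm T}d/8}=\bar t+O(\kappa),\qquad\bar t=\frac8{9+2Q}\in\Bigl[\frac8{13},\frac8{11}\Bigr].$$
In particular, $\frac12\le t\le1$. Also $d_\gamma<0$, so $\gamma'<\gamma\le\gamma_0$.

*The decrement.* Put $N=t\|(d_x,d_\gamma)\|\le\sqrt\kappa+O(\kappa)$. By (S1), $(x',\gamma')$ is in the domain of $\Phi$. By the $x$-equations, the linear prediction of $\Phi_x$ at the new point is $(1-t)\Phi_x$. So (S1) gives
$$\ell'\le\frac{(1-t)\ell}{1-N}+\frac{N^2}{(1-N)^2}\le\tfrac12\sqrt\kappa+O(\kappa)\le\sqrt\kappa.$$

*The quantity $Q$.* The exact formula $\delta'=\delta+t\delta Y-t^2d_\gamma^2$ gives
$$\frac{\delta'}\delta=1+\bar t-\bar t^{\,2}Q+O(\kappa).$$
Since $Q=4/\bar t-\frac92$,
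$$1+\bar t-\bar t^{\,2}Q=1-3\bar t+\tfrac92\bar t^{\,2}\ge\tfrac{145}{169}.$$
Hence $\delta'>0$, and the new point lies in $\Omega$. The step changes $\gamma$ and $1-\gamma$, and therefore $G$, by factors $1+O(\kappa)$. Thus
$$Q'=\frac4{\bar t}-\frac{33}2+\frac{63}2\bar t-\frac{81}4\bar t^{\,2}+O(\kappa).$$
On $[\frac8{13},\frac8{11}]$, the main term has derivative at most $-\frac{121}{16}+\frac{63}2-\frac{324}{13}<0$. It therefore lies between its endpoint values $\frac{145}{121}$ and $\frac{290}{169}$. So $1\le Q'\le2$, and the new point is regular. By Claim 4.2 and induction, all $p^k$ are regular.

*The reduction of $\hat F$.* Note that $2\bar tQ=16Q/(9+2Q)\ge\frac{16}{11}$. By Lemma 4.3, the term $2q\ln y-q\ln(1-\gamma)$ changes by $-2\bar tQ+O(\kappa)$; its second-order remainder is $O(q\cdot q^{-2})$. By Lemma 4.3 and (S1), the term $\Phi/\nu$ changes by $O(\kappa)$. Therefore
$$f'-f\le-\tfrac{16}{11}+\ln\tfrac{169}{145}+O(\kappa)\le-1.$$
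This is the first inequality of the theorem.

*The objective.* Since $G\gamma(1-\gamma)\le4q$,
$$\ln\frac{\gamma'}{1-\gamma'}-\ln\frac\gamma{1-\gamma}=\frac{t\Gamma\,(1+O(\kappa))}{G\gamma(1-\gamma)}\le-\frac{\frac{16}{11}-O(\kappa)}{4q}\le-\frac1{3q}.$$
As $\gamma_0/(1-\gamma_0)<2M$, we get $\gamma_k\le2Me^{-k/(3q)}$. Finally, $r_1>0$ means that $c^{\mathrm T}x^k<q^2\gamma_k\,c^{\mathrm T}x^0$. This is the second inequality. □

**Proof of Corollary 3.2:** By Cramer's rule, the coordinates of $x^*$ are at most $2^{O(L)}$ in absolute value. Also $s_i(x^0)\ge2^{-O(L)}$ and $c^{\mathrm T}x^0\le2^{O(L)}$. So $M=2^{O(L)}$ is admissible.

The logarithmic barrier has $\nu=m$. Lee and Sidford [8, Theorem 3] give a barrier with $\nu=O(n\log^5m)$ for every polytope with nonempty interior whose constraint matrix has full column rank and no zero row. These conditions hold here.

In both cases $\ln q=O(L)$. By Theorem 3.3, $O(\sqrt\nu L)$ steps bring $c^{\mathrm T}x^k$ below the value of every non-optimal vertex, which is at least $2^{-O(L)}$. Passing to a vertex of no larger objective value then gives an optimal solution. □
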